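# Optimality of the Likelihood-Ratio Policy in Multivariate Point-Process Intensity Control with Two Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Arrivals of several types are driven by one control, which selects any mixture of two positive intensity vectors. The goal is to reach a prescribed vector of counts exactly at a deadline. We solve this problem in every dimension: it is optimal at each instant to use the intensity vector under which the remaining counts are more likely. The switching boundary is therefore an explicit hyperplane, and the optimal probability obeys a linear identity of Spitzer type. The opposite rule minimizes the probability. More generally, for any bounded nonnegative reward and any two finite jump measures related by exponential tilting, a mode is optimal whenever all rewarded outcomes are at least as likely under it as under the other mode. We also obtain closed forms for ordered intensity vectors, and sharp asymptotics for targets that grow at an intermediate feasible rate. With three modes the likelihood rule can fail, but the Spitzer-type formula remains an upper bound.

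**Keywords:** Multivariate point processes, Intensity control, Affine policies, Likelihood ratio, Wiener–Hopf factorization

## 1. Introduction

This paper studies how to steer several arrival counts to a common deadline with a single control. Let $S_\tau\in\mathbb N^d$ count the arrivals of $d$ types during $(0,\tau]$. Their intensity vector is

$$(1-u_\tau)\,a+u_\tau\, b,\qquad u_\tau\in[0,1],$$

where the *modes* $a,b\in(0,\infty)^d$ are distinct and need not be ordered. Given a target $C\in\mathbb N^d$ and a horizon $T$, the problem is

$$\max_u\ \mathbb P^u[S_T=C].\tag{1}$$

The control may be a promotion that affects the sales of several products, or a choice between two recruitment channels that fill a set of quotas in different proportions. Because one decision moves all the intensities, (1) does not split into scalar problems. Its dynamic program consists of $\prod_i(C_i+1)$ coupled nonlinear differential equations.

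Optimality conditions and the existence of bang-bang solutions are classical [1, 2, 3]. For $d=1$ and $a<b$, Defourny [4] found that with $k$ arrivals missing, the switch occurs at the time-to-go $k\log(b/a)/(b-a)$. He names higher-dimensional problems as one motivation. His argument uses unimodality in the scalar state, together with a formula (Eq. (12) there) inferred from symbolic computation of small cases. The scalar maximum and minimum also appear as transition bounds for the imprecise Poisson process of Erreygers and De Bock [5], who compute them by backward recursion. We know of no earlier solution of (1) for general $a,b$ when $d\ge2$.

Our starting point is that the switching line of [4] is the locus where the two Poisson probabilities of the missing count coincide. In dimension $d$, let $p^a_t(k)$ and $p^b_t(k)$ be the probabilities of observing the counts $k$ in time $t$ under each constant mode. Then

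$$L(t,k)=\log\frac{p^b_t(k)}{p^a_t(k)}=\sum_{i=1}^d k_i\log\frac{b_i}{a_i}-t\sum_{i=1}^d(b_i-a_i).\tag{2}$$

This comparison ignores every future opportunity to switch. We show that it nevertheless solves (1) exactly: with time-to-go $t$ and count-to-go $k$, *use $b$ if $L(t,k)>0$ and use $a$ if $L(t,k)<0$*. A decision thus takes $O(d)$ operations. The optimal probability $V_t(k)$ satisfies the linear equation

$$t\,V_t(k)=\int_0^t\sum_{0\le j\le k}\max\{p^a_s(j),p^b_s(j)\}\,V_{t-s}(k-j)\,ds.\tag{3}$$

The policy is a special case of a principle for arbitrary bounded nonnegative terminal rewards: if all rewarded outcomes favor the same mode in likelihood, then that mode is optimal. No monotonicity, unimodality or symmetry of the reward is required. The principle also covers batch arrivals, departures and discrete time, provided that the two jump laws differ by an exponential tilt.

Several earlier ideas are related. For Brownian motion with bounded drift, pushing against the predicted miss is optimal [6], and bang-bang drifts give sharp density bounds [7]. Those problems have a reflection symmetry that (1) lacks. Analyzing the difference between two commuting actions goes back to Feldman's two-armed bandit [8]. Keener [9] and Lalley and Lorden [10] applied random walk theory to two-action design problems without a deadline. Kemperman [11] used Wiener–Hopf factorization for a walk that switches between two laws according to a prescribed rule. Our tool is the same classical factorization [12, 13]. The new point is that, under exponential tilting, the ratios of the factors of the two modes have definite signs, and these signs solve the finite-horizon Bellman equation.

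Section 2 gives the general model and its optimality conditions. Section 3 proves the sign properties, and Section 4 derives the optimal policy. Section 5 computes explicit values. Section 6 discusses discrete time and the limits of the result.

## 2. Optimality conditions

Write $\|\cdot\|$ for the total variation norm and $*$ for convolution on $\mathbb R^d$. Positive and negative parts of functions and measures carry the superscripts $+$ and $-$. Let $\lambda_a,\lambda_b$ be finite measures on $\mathbb R^d\setminus\{0\}$ such that, for some $w\in\mathbb R^d$,

$$\lambda_b(dx)=e^{w\cdot x}\lambda_a(dx).\tag{4}$$

Set

$$\gamma=\|\lambda_b\|-\|\lambda_a\|,\qquad L(t,k)=w\cdot k-\gamma t .$$

A policy is a predictable process $u$ with values in $[0,1]$. Under it, $S$ is a pure jump process with $S_0=0$ and jump intensity $(1-u_\tau)\lambda_a+u_\tau\lambda_b$. The reward is $f(C-S_T)$, where $f$ is bounded, Borel and nonnegative.

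Problem (1) is the *counting case*:

$$\lambda_a=\sum_i a_i\delta_{e_i},\qquad \lambda_b=\sum_i b_i\delta_{e_i},\qquad f=1_{\{0\}}.$$

There, (4) holds automatically with $w_i=\log(b_i/a_i)$, and $L$ agrees with (2).

Let $A=\lambda_a-\|\lambda_a\|\delta_0$ and $B=\lambda_b-\|\lambda_b\|\delta_0$. Under the constant modes, the laws of $S_t$ are the convolution exponentials $p^a_t=e^{tA}$ and $p^b_t=e^{tB}$. Relation (4) passes to convolution powers, so

$$p^b_t(dx)=e^{L(t,x)}\,p^a_t(dx).\tag{5}$$

We index values by the time-to-go $t=T-\tau$ and the count-to-go $k=C-S_{\tau-}$. The Bellman equations for the maximum and the minimum are

$$\partial_tV_t=\max\{A*V_t,\,B*V_t\},\qquad \partial_t\underline V_t=\min\{A*\underline V_t,\,B*\underline V_t\},\tag{6}$$

with $V_0=\underline V_0=f$. The right sides are Lipschitz on the space of bounded Borel functions with the supremum norm, so each equation has a unique $C^1$ solution. Define the switching functions

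$$D_t=(B-A)*V_t,\qquad \underline D_t=(B-A)*\underline V_t .$$

The following verification statement is standard; see [3, Ch. VII].

**Proposition 1.** *The maximal and minimal expected rewards are $V_T(C)$ and $\underline V_T(C)$. A policy is maximizing if and only if, $d\tau\otimes d\mathbb P$-almost everywhere, $u=1$ where $D>0$ and $u=0$ where $D<0$. It is minimizing if and only if, in the same sense, $u=0$ where $\underline D>0$ and $u=1$ where $\underline D<0$.*

*Proof.* Dynkin's formula applied to $V_{T-\tau}(C-S_\tau)$ gives

$$V_T(C)-\mathbb E^uf(C-S_T)=\mathbb E^u\int_0^T\big[(1-u_\tau)D^+_{T-\tau}+u_\tau D^-_{T-\tau}\big](C-S_{\tau-})\,d\tau .$$

The integrand is nonnegative and vanishes exactly under the stated condition. The feedback $u=1_{\{D>0\}}$ defines a process because the rates are bounded. The minimum is treated in the same way. $\square$

## 3. Factorization properties

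Let $\mathcal M$ be the space of finite signed measures on $[0,T]\times\mathbb R^d$. We multiply its elements by space-time convolution, discard the mass beyond time $T$, and write this product by juxtaposition. Then $\mathcal M$ is a commutative Banach algebra with unit $1=\delta_{(0,0)}$. Its exponential is denoted by $\mathcal E$.

A *kernel* is an element $\mu_t(dx)\,dt$ of $\mathcal M$ for which $t\mapsto\mu_t$ is continuous in total variation on $[0,T]$. By continuity, an identity or inequality between kernels holds at every $t$. The product of two kernels is the kernel

$$(\mu\nu)_t=\int_0^t\mu_s*\nu_{t-s}\,ds.$$

If $\sup_t\|\mu_t\|\le K$, then $\|(\mu^n)_t\|\le K^nt^{n-1}/(n-1)!$. Hence $\mathcal E(\mu)-1$ is also a kernel.

The first property is a version of Frullani's integral.

**Proposition 2.** *Let $F,G$ be finite signed measures on $\mathbb R^d$, and let $q^0_t=e^{tF}$ and $q^1_t=e^{tG}$. Then $(q^1_t-q^0_t)/t$ defines a kernel, and*

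$$\mathcal E\big((q^1-q^0)/t\big)\,q^0=q^1 .$$

*Proof.* For $r\in[0,1]$ put

$$q^r_t=e^{t(F+r(G-F))},\qquad h^r_t=\int_0^r(G-F)*q^\rho_t\,d\rho .$$

We have $\partial_rq^r_t=t(G-F)*q^r_t$, so the kernel $h^r$ equals $(q^r-q^0)/t$. The semigroup property gives $(q^rq^r)_t=tq^r_t$, and therefore $\partial_rq^r=(\partial_rh^r)q^r$ in $\mathcal M$. It follows that $\mathcal E(-h^r)q^r$ does not depend on $r$. $\square$

Define the kernels

$$h_t=\frac{p^b_t-p^a_t}{t},\qquad P_\pm=\mathcal E(h^\pm)-1,\qquad Q_\pm=1-\mathcal E(-h^\pm).$$

Here $h^+$ and $h^-$ are kernels because the Jordan decomposition is Lipschitz in total variation. Proposition 2 gives $\mathcal E(h^+-h^-)p^a=p^b$, so we may set

$$\begin{aligned}U&=(1+P_+)\,p^a=(1+P_-)\,p^b,\\ \underline U&=(1-Q_-)\,p^a=(1-Q_+)\,p^b .\end{aligned}\tag{7}$$

The series for $Q_\pm$ alternate in sign. The key fact is that their sums are nevertheless nonnegative.

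**Proposition 3.** *We have $P_\pm\ge h^\pm\ge0$ and $Q_\pm\ge0$. At every time $t>0$, the kernels $P_+,Q_+$ are concentrated on $\{x:L(t,x)>0\}$, and $P_-,Q_-$ are concentrated on $\{x:L(t,x)<0\}$.*

*Proof.* By (5), for $t>0$, $h^+$ is the restriction of $h$ to $\{L>0\}$ and $h^-$ is the restriction of $-h$ to $\{L<0\}$. Both sets are closed under addition because $L$ is linear. The exponential series then gives the statements on supports and on $P_\pm$. Exchanging the modes replaces $L$ by $-L$ and $h$ by $-h$, so it remains to prove $Q_+\ge0$.

Fix $\beta>0$ and add fictitious jumps of size zero at rate $\beta$. In mode $a$, the jump times and positions form a random walk $(Z_n)$ in space-time, with step law

$$\sigma_a(dt,dx)=e^{-(\|\lambda_a\|+\beta)t}\,(\lambda_a+\beta\delta_0)(dx)\,dt .$$

As an element of $\mathcal M$, it has norm less than $1$. Summing the logarithmic series gives

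$$\Lambda_a:=\sum_{n\ge1}\frac{\sigma_a^n}{n}=\frac{p^a_t-e^{-(\|\lambda_a\|+\beta)t}\delta_0}{t}\,dt,\qquad \mathcal E(-\Lambda_a)=1-\sigma_a.\tag{8}$$

Let $H=\{L>0\}$ and $N=\inf\{n\ge1:Z_n\in H\}$. Define in $\mathcal M$

$$\chi_a=\sum_{n\ge1}\mathbb P(N=n,\,Z_n\in\cdot),\qquad g_a=\sum_{n\ge1}\mathbb P(N>n,\,Z_n\in\cdot).$$

Conditioning on the last step gives $(1+g_a)\sigma_a=g_a+\chi_a$, that is, $(1+g_a)(1-\sigma_a)=1-\chi_a$. By (8),

$$(1-\chi_a)\,\mathcal E(\Lambda_a|_H)=(1+g_a)\,\mathcal E(-\Lambda_a|_{H^c}).$$

The sets $H$ and $H^c$ are closed under addition. After subtracting $1$, the left side is therefore concentrated on $H$ and the right side on $H^c$. So both sides equal $1$, which is the Spitzer–Baxter identity [12, 13]:

$$1-\chi_a=\mathcal E(-\Lambda_a|_H).$$

The same construction applies to mode $b$. By (4), $\sigma_b$ has density $e^L$ with respect to $\sigma_a$. The first $n$ steps thus have likelihood ratio $e^{L(Z_n)}$, and $\chi_b$ has density $e^L$ with respect to $\chi_a$. Both measures are concentrated on $H$, so $\chi_b\ge\chi_a$. Consequently

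$$1-\mathcal E\big(-(\Lambda_b-\Lambda_a)|_H\big)=(\chi_b-\chi_a)\,\mathcal E(\Lambda_a|_H)\ \ge\ 0 .$$

Finally, (8) gives $\|\Lambda_b-\Lambda_a-h\|\le\int_0^\infty|\gamma|e^{-\beta t}dt=|\gamma|/\beta$. Letting $\beta\to\infty$ yields $1-\mathcal E(-h^+)\ge0$. $\square$

## 4. Optimal intensity policy

We can now state the main result.

**Theorem 1.** *Assume (4). Let $f\ge0$ be bounded and Borel, and suppose that it vanishes outside the slab $\{y:\ell_1\le w\cdot y\le\ell_2\}$, where $\ell_1=-\infty$ or $\ell_2=+\infty$ is allowed. Then for all $t>0$,*

$$\begin{aligned}D_t(k)\ge0\ \text{ and }\ \underline D_t(k)\ge0&\qquad\text{if } L(t,k)\ge\ell_2,\\ D_t(k)\le0\ \text{ and }\ \underline D_t(k)\le0&\qquad\text{if } L(t,k)\le\ell_1 .\end{aligned}$$

*Thus some maximizing policy uses $\lambda_b$ whenever $L>\ell_2$ and $\lambda_a$ whenever $L<\ell_1$, and some minimizing policy does the opposite.*

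To finish with the gap $y$, the process must move by $k-y$, and $L(t,k-y)=L(t,k)-w\cdot y$. So $L(t,k)\ge\ell_2$ guarantees that every rewarded outcome is at least as likely under mode $b$ as under mode $a$.

*Proof.* Call $\phi=(\phi_t)_{0\le t\le T}$ a *path* if it is a family of bounded Borel functions, continuous in $t$ for the supremum norm. A kernel $\mu$ acts on $f$ and on paths by

$$(\mu f)_t=\mu_t*f,\qquad(\mu\phi)_t=\int_0^t\mu_s*\phi_{t-s}\,ds,$$

and both results are paths. In a formal sum $f+\phi$, the term $f$ is a source placed at time zero. The unit $1$ acts as the identity, and the action is associative by Fubini's theorem.

The kernel $p^a$ can be cancelled from an identity between paths, because $\phi_t=\partial_t(p^a\phi)_t-A*(p^a\phi)_t$. By (7), $U$ and $\underline U$ can be cancelled as well.

By exchanging the modes, it suffices to prove the first line of the theorem, with $\ell_2$ finite. Put

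$$\Gamma=\{(t,k):0<t\le T,\ L(t,k)\ge\ell_2\}.$$

If $(t,k)\in\Gamma$ and $L(s,x)<0$, then $L(t-s,k-x)>\ell_2$. With Proposition 3, this gives two facts.

* **(F1)** $Q_-f=0$ on $\Gamma$.
* **(F2)** If a path $\phi\ge0$ satisfies $\phi\le Q_-\phi$ on $\Gamma$, then $\phi=Q_-\phi=0$ on $\Gamma$.

For (F1), take $s=t$ and use $f(y)=0$ for $w\cdot y>\ell_2$. For (F2), the values of $Q_-\phi$ on $\Gamma$ involve only the values of $\phi$ on $\Gamma$. With $K=\sup_t\|(Q_-)_t\|$, iteration gives $\phi_t(k)\le(\sup\phi)(Kt)^n/n!$ on $\Gamma$ for every $n$.

*(i) The maximum.* Equation (6) can be written in two ways:

$$\partial_tV=A*V+D^+=B*V+D^-.$$

Variation of constants gives

$$V=p^a(f+D^+)=p^b(f+D^-).\tag{9}$$

By (7), $p^a=U(1-Q_+)$ and $p^b=U(1-Q_-)$. Substitute these in (9), remove the common term $Uf$, and cancel $U$. We obtain

$$D=Q_+(f+D^+)-Q_-(f+D^-).\tag{10}$$

The first term on the right is nonnegative by Proposition 3. By (F1), it follows that $D^-\le Q_-D^-$ on $\Gamma$. By (F2), $D^-=0$ on $\Gamma$.

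*(ii) The minimum.* Variation of constants now gives

$$\underline V=p^a(f-\underline D^-)=p^b(f-\underline D^+).$$

By (7), $p^a=\underline U(1+P_-)$ and $p^b=\underline U(1+P_+)$. Cancelling $\underline U$ shows that there is a path $z$ with

$$(1+P_-)(f-\underline D^-)=(1+P_+)(f-\underline D^+)=f+z .$$

Since $1-Q_\pm$ is the inverse of $1+P_\pm$,

$$\underline D^\pm=Q_\pm(f+z)-z.\tag{11}$$

At every point, at least one of $\underline D^+$ and $\underline D^-$ vanishes. Hence

$$z=\min\{Q_+(f+z),\ Q_-(f+z)\}.$$

Since $f\ge0$ and $Q_\pm\ge0$, this implies $z^-\le(Q_++Q_-)z^-$ everywhere. Iterating as in (F2) gives $z\ge0$. On $\Gamma$, (F1) gives $z\le Q_-z$, so $z=Q_-z=0$ there by (F2). Then (11) yields $\underline D^-=0$ on $\Gamma$.

The statements about policies follow from Proposition 1. $\square$

When the slab has width zero, Theorem 1 specifies the whole policy. In that case the value is linear in the reward.

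**Theorem 2.** *Assume (4). Let $f\ge0$ be bounded and Borel, and suppose that it vanishes outside $\{y:w\cdot y=\ell\}$. Then*

$$V_t=U_t*f,\qquad \underline V_t=\underline U_t*f,\qquad D^\pm=P_\pm f .$$

*Let $M_s=p^a_s\vee p^b_s$ be the least measure dominating $p^a_s$ and $p^b_s$. Then $U$ is the unique kernel such that*

$$U_0=\delta_0,\qquad t\,U_t=\int_0^tM_s*U_{t-s}\,ds .\tag{12}$$

*Explicitly, let $X_1,X_2,\dots$ be independent and uniform on $[0,1]$, and put $\xi_n=X_n\prod_{j<n}(1-X_j)$. Then, in total variation,*

$$U_t=\lim_{n\to\infty}\mathbb E\big[M_{t\xi_1}*\cdots*M_{t\xi_n}\big].\tag{13}$$

*The same characterization and formula hold for $\underline U$, with $p^a_s\wedge p^b_s$ in place of $M_s$. Moreover, $U\underline U=p^ap^b$.*

*Proof.* By (7), the path $W=Uf$ equals both $p^a(f+P_+f)$ and $p^b(f+P_-f)$. Therefore $W_0=f$ and

$$\partial_tW-A*W=P_+f,\qquad \partial_tW-B*W=P_-f .$$

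By Proposition 3, both right sides are nonnegative. For $t>0$, the first vanishes where $L\le\ell$ and the second vanishes where $L\ge\ell$. So $W$ solves the first equation in (6). This gives $W=V$ and $D^\pm=P_\pm f$.

For $W=\underline Uf$, the two right sides become $-Q_-f$ and $-Q_+f$. They are nonpositive, and at each point with $t>0$ one of them vanishes. Hence $W=\underline V$.

Let $\Delta$ denote multiplication of a measure by its time coordinate. It is a bounded derivation of $\mathcal M$, so $\Delta\mathcal E(\mu)=(\Delta\mu)\mathcal E(\mu)$. Also $\Delta p^a=p^ap^a$. Applying $\Delta$ to $U=\mathcal E(h^+)p^a$ and to $\underline U=\mathcal E(-h^-)p^a$ gives

$$\Delta U=\big(p^a+(p^b-p^a)^+\big)U,\qquad \Delta\underline U=\big(p^a-(p^b-p^a)^-\big)\underline U .$$

These are (12) and its counterpart for the minimum.

Any kernel solving (12) satisfies $U_t=\mathbb E[M_{tX_1}*U_{t(1-X_1)}]$. By iteration,

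$$U_t=\mathbb E\big[M_{t\xi_1}*\cdots*M_{t\xi_n}*U_{t(1-\xi_1-\dots-\xi_n)}\big].$$

The last factor is bounded and tends to $\delta_0$ almost surely. Since $\|M_s\|\le1+s\|h_s\|\le e^{Ks}$ for some $K$, the product of the other factors has norm at most $e^{Kt}$. This proves (13) and uniqueness. The argument for $\underline U$ is identical.

Finally, $U\underline U=\mathcal E(h^+)p^a\,\mathcal E(-h^+)p^b=p^ap^b$. $\square$

Formula (13) cuts the horizon at random and, on each piece, takes the better constant mode for each displacement. The same stick-breaking law describes the convex minorant of a Lévy process [14].

**Corollary 1.** *Consider problem (1) with any $d\ge1$ and distinct $a,b\in(0,\infty)^d$. A policy is optimal if and only if, $d\tau\otimes d\mathbb P$-almost everywhere on $\{k\in\mathbb N^d\}$,*

$$u=\begin{cases}1&\text{if }L(t,k)>0,\\ 0&\text{if }L(t,k)<0.\end{cases}$$

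*The optimal probability satisfies (3). The opposite rule minimizes $\mathbb P^u[S_T=C]$.*

*Proof.* Apply Theorems 1 and 2 with $f=1_{\{0\}}$ and $\ell_1=\ell_2=\ell=0$. For $k\in\mathbb N^d$ and $t>0$, Proposition 3 gives

$$|D_t(k)|\ge|h_t(k)|=p^a_t(k)\,|e^{L(t,k)}-1|/t .$$

So $D$ has exactly the sign of $L$ there. Outside $\mathbb N^d$ we have $D=0$. Proposition 1 completes the proof. $\square$

## 5. Explicit values and illustration

This section concerns the counting model. Suppose first that $b_i>a_i$ for every $i$, and define

$$\theta_i=\frac{\log(b_i/a_i)}{\sum_j(b_j-a_j)},\qquad \rho_i=\frac{b_i-a_i}{\sum_j(b_j-a_j)} .$$

Then $L(t,k)=\gamma(\theta\cdot k-t)$. Each type has its own characteristic duration $\theta_i$, and the fast mode is used when the time-to-go is below $\sum_i\theta_ik_i$.

The same durations matter beyond problem (1). Suppose that an arbitrary nonnegative revenue is earned from $S_T$, and that it is forfeited if any capacity $C_i$ is exceeded. Then $f$ vanishes where $w\cdot y<0$. By Theorem 1, the slow mode is optimal whenever $t\ge\theta\cdot k$, whatever the revenue function.

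**Proposition 4.** *In problem (1), suppose that $b_i>a_i$ for all $i$. For $k\in\mathbb N^d$ and $t>0$,*

$$V_t(k)=p^b_t(k)+\gamma\int_0^t\sum_{0\le j\le k}\Big(1-\frac{\theta\cdot j}{s}\Big)^{+}p^a_s(j)\,p^b_{t-s}(k-j)\,ds .\tag{14}$$

*If also $t\ge\theta\cdot k$, then, with $|n|=\sum_in_i$,*

$$V_t(k)=\sum_{0\le j\le k}\Big(1-\frac{\theta\cdot j}{t}\Big)\,p^a_t(j)\;|k-j|!\,\prod_{i}\frac{\rho_i^{\,k_i-j_i}}{(k_i-j_i)!}.\tag{15}$$

*Proof.* The region $\Omega=\{t\ge\theta\cdot k\}$ is preserved when $k$ is replaced by $k-e_i$. On it, $\partial_tV=A*V$ by Theorem 1. Convolving with $B-A$ shows that $\partial_tD=A*D$ on $\Omega$. The function

$$G_t(k)=\gamma p^a_t(k)-\sum_iw_ia_i\,p^a_t(k-e_i)=\gamma\Big(1-\frac{\theta\cdot k}{t}\Big)p^a_t(k)$$

solves the same linear equation. For $k=0$, both $G$ and $-D$ equal $\gamma$ at $t=0$. For $k\neq0$, both vanish at $t=\theta\cdot k$. Induction on $|k|$ gives $-D=G$ on $\Omega$.

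Outside $\Omega$ we have $D\ge0\ge G$. Hence $D^-=G^+$ everywhere, and (9) gives (14). On $\Omega$, the definition of $D$ reads

$$V_t(k)=G_t(k)/\gamma+\sum_i\rho_iV_t(k-e_i).$$

Iterating this relation gives (15). $\square$

For $d=1$, formula (15) proves Eqs. (12) and (14) of [4]. We now drop the ordering of $a$ and $b$ and let the horizon grow.

**Proposition 5.** *Let $c=(1-r)a+rb$ with $0<r<1$, and let the targets $C_T\in\mathbb N^d$ satisfy $C_T=cT+o(\sqrt T)$. Put*

$$I=\sum_i\frac{(b_i-a_i)^2}{c_i},\qquad \kappa=\exp\int_0^\infty\frac{e^{-t}-\|p^a_t\wedge p^b_t\|}{t}\,dt .$$

*Then $0<\kappa<\infty$, and the optimal value of (1) satisfies*

$$V_T(C_T)\sim\frac{\kappa}{(2\pi T)^{(d-1)/2}\,\big(I\prod_ic_i\big)^{1/2}}\qquad(T\to\infty).$$

*If $b_i>a_i$ for all $i$, then $\kappa=\sum_i\big(b_i-a_i-a_i\log(b_i/a_i)\big)$.*

*Proof.* The identities of Sections 3 and 4 hold on every finite horizon. Define the kernels

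$$\varepsilon_t=e^{-t}\delta_0,\qquad m_t=\frac{p^a_t\wedge p^b_t-\varepsilon_t}{t}=\frac{p^a_t-\varepsilon_t}{t}-h^-_t .$$

Proposition 2 with $F=-\delta_0$ and $G=A$ gives $\underline U=\mathcal E(m)\varepsilon$. Put

$$J=p^ap^b,\qquad Y=(\partial_t+1)J=p^b+A*J+J,$$

so that $J=\varepsilon Y$. The kernel $\varepsilon$ can be cancelled by applying $\partial_t+1$. The identity $U\underline U=J$ therefore becomes

$$U=\nu Y,\qquad \nu=\mathcal E(-m).\tag{16}$$

We have

$$\|p^a_t\wedge p^b_t\|\le\sum_k\sqrt{p^a_t(k)p^b_t(k)}=\exp\Big(-\frac t2\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\Big).$$

So for some $\eta>0$, the measure $m$ has finite variation on $[0,\infty)\times\mathbb N^d$ under the weight $e^{\eta t}$. This weighted norm is submultiplicative, so the same is true of $\nu$. The total signed mass of $\nu$ is $\kappa\in(0,\infty)$.

Write $\operatorname{Poi}(n;\mu)=e^{-\mu}\mu^n/n!$. Then

$$J_t(k)=\int_0^t\prod_i\operatorname{Poi}\big(k_i;(t-s)a_i+sb_i\big)\,ds .$$

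Choose $i$ with $a_i\ne b_i$. The integral of the $i$-th factor is at most $1/|b_i-a_i|$, and each other factor is $O((1+t)^{-1/2})$ uniformly. Thus, for some constant $K$,

$$\sup_k|Y_t(k)|\le K(1+t)^{-(d-1)/2}.\tag{17}$$

Let $k=ct+o(\sqrt t)$ and substitute $s=rt+y\sqrt t$. By Stirling's formula, the integrand multiplied by $(2\pi t)^{d/2}\prod_ic_i^{1/2}$ converges to $e^{-Iy^2/2}$. It is dominated by a Gaussian function of $y$, because

$$\operatorname{Poi}(n;\mu)\le\operatorname{Poi}(n;n)\,e^{-(n-\mu)^2/(2\max\{n,\mu\})}.$$

Hence $J_t(k)\sim(2\pi t)^{-(d-1)/2}(I\prod_ic_i)^{-1/2}$. The same equivalent holds for $Y_t(k)$, since $A$ has finite support and total mass zero, and $p^b_t(k)=O(t^{-d/2})$.

By (16),

$$V_T(C_T)=\int_{s\le T}Y_{T-s}(C_T-j)\,\nu(ds,dj).$$

The bound (17) and the inequality $1+T\le(1+s)(1+T-s)$ justify dominated convergence. This proves the asymptotic formula.

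In the ordered case, take masses at time $t$ in $(1+P_-)\underline U=p^a$. The kernel $\underline U$ is nonnegative, being a minimal probability, so

$$\|\underline U_t\|+\int_0^t\|(P_-)_{t-s}\|\,\|\underline U_s\|\,ds=1 .$$

Here $\|\underline U_t\|\le\|p^a_t\wedge p^b_t\|\to0$, and $\underline U=\mathcal E(m)\varepsilon$ has total mass $1/\kappa$. By Theorem 2 and the proof of Proposition 4, $\|(P_-)_t\|$ is the expectation of $(\gamma-w\cdot S_t/t)^+$ in mode $a$. It is at most $\gamma$ and tends to $\gamma-w\cdot a>0$. Letting $t\to\infty$ gives $\kappa=\gamma-w\cdot a$. $\square$

The constant $\kappa$ is a continuous-time analogue of the numbers that Lorden [15] introduced for sequential tests.

For comparison, a deterministic schedule produces independent Poisson counts, so the best one achieves a probability asymptotic to $(2\pi T)^{-d/2}\prod_ic_i^{-1/2}$. In the regime of Proposition 5, feedback multiplies this probability by a factor asymptotic to $\kappa\sqrt{2\pi T/I}$.

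As an illustration, take $a=(1,1)$ and $b=(2,4)$. The fast mode is optimal when

$$t<\tfrac14(k_1+2k_2)\log2 .$$

For $c=(1.5,\,2.5)$ we find $\kappa=4-3\log2$ and $Ic_1c_2=16$. The optimal probability behaves like $0.19/\sqrt T$, against $0.082/T$ without feedback.

## 6. Discussion

The method applies equally to controlled random walks.

**Proposition 6.** *Suppose that each step of a walk is drawn from an adaptively chosen mixture of two probability laws $\mu_a$ and $\mu_b(dx)=e^{w\cdot x-\gamma}\mu_a(dx)$. Put $D_n=(\mu_b-\mu_a)*V_{n-1}$, and define $\underline D_n$ likewise. Then Theorem 1 holds at integer times. If $f\ge0$ is bounded, Borel and supported on a level set of $y\mapsto w\cdot y$, then $V_n=U_n*f$, where*

$$U_0=\delta_0,\qquad n\,U_n=\sum_{j=1}^n(\mu_a^{*j}\vee\mu_b^{*j})*U_{n-j}.$$

*Proof.* Use the algebra of measures on $\{0,\dots,T\}\times\mathbb R^d$. The element $\sigma_a=\delta_1\otimes\mu_a$ is nilpotent. Put $\Lambda_a=\sum_n\sigma_a^n/n$ and $p^a=\mathcal E(\Lambda_a)=(1-\sigma_a)^{-1}$, do the same for $b$, and let $h=\Lambda_b-\Lambda_a$.

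Then (7) is immediate, and the proof of Proposition 3 applies without fictitious jumps. The Bellman recursion

$$V_n=\mu_a*V_{n-1}+D_n^+=\mu_b*V_{n-1}+D_n^-$$

is (9), and the minimum is analogous. The proofs of Theorem 1 and of $V=Uf$ now apply unchanged, except that the iteration arguments become inductions on $n$. Applying $\Delta$ to $U=\mathcal E(\Lambda_a+h^+)$ gives the recursion. $\square$

With more modes, or without (4), the value formula survives as an inequality.

**Proposition 7.** *Let the jump intensity range over the mixtures of arbitrary finite measures $\lambda_1,\dots,\lambda_n$, with constant-mode laws $p^1_t,\dots,p^n_t$. Then (12), with $M_s=\bigvee_ip^i_s$, has a unique solution $U$ among kernels. For every bounded Borel $f\ge0$ and every policy,*

$$\mathbb Ef(C-S_T)\le(U_T*f)(C).$$

*Proof.* The kernels $g^i=(M-p^i)/t=\bigvee_j(p^j-p^i)/t$ are nonnegative, and $g^i-g^j=(p^j-p^i)/t$. By Proposition 2, $U=\mathcal E(g^i)p^i$ does not depend on $i$. It is the unique solution of (12), by the argument of Theorem 2. With $A_i=\lambda_i-\|\lambda_i\|\delta_0$, the path $W=Uf$ satisfies $W_0=f$ and

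$$\partial_tW-A_i*W=(\mathcal E(g^i)-1)f\ge0\qquad\text{for every }i.$$

Dynkin's formula gives the bound. $\square$

Neither of the two structural assumptions can be dropped from the optimality of the likelihood rule.

*Three modes.* Take $d=2$, the intensity vectors $(1,1)$, $(3,1)$ and $(4,3)$, and $f=1_{\{0\}}$. Then $V_t(0)=e^{-2t}$, and $v=e^{2t}V_t(e_1)$ solves

$$v'=\max\{1,\ 3-2v,\ 4-5v\},\qquad v(0)=0.$$

So at $k=e_1$, the mode $(4,3)$ is the unique optimum for $t<\frac15\log\frac{12}7\approx0.108$. However, the mode $(3,1)$ has the larger likelihood as soon as $t>\frac13\log\frac43\approx0.096$.

*No tilting relation.* Take $d=1$, $\lambda_a=\delta_1+2\delta_2$, $\lambda_b=2\delta_1+\delta_2$ and $f=1_{\{0\}}$. Then $D_t(2)=(2t-1)e^{-3t}$ changes sign at $t=1/2$, whereas $p^b_t(2)-p^a_t(2)=t(\tfrac32t-1)e^{-3t}$ changes sign at $t=2/3$.

We leave open the classification of the sets of three or more intensity vectors for which the maximum-likelihood rule remains exactly optimal.
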